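# Eliciting Truthful Answers to Questions with Curved Boundaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lambert and Shoham observed that no truthful multiple-choice question, however detailed, settles a question whose answers are separated by a curved boundary. We ask how much more the expert has to say. In our model the outcome set is finite and payments are bounded. The expert picks one of countably many options and fills in $k$ real numbers, whose optimal values must be unique. We characterize the questions that can be elicited for each $k$. In particular, no number is needed exactly when the simplex is covered by countably many closed convex sets, each having a common correct answer. For a two-answer question with a $C^2$ boundary of nondegenerate curvature, under a mild condition at the border of the domain, the least $k$ is the smaller of the counts of positive and negative principal curvatures, maximized over the boundary. Convexity alone does not determine $k$ in general: questions covered by convex sets indexed by one real parameter can require arbitrarily many numbers. Among $m$ variables with a common range of at least three values, finding the least volatile takes exactly one number, the most volatile exactly $m-1$, and, for $m\ge3$, the most correlated pair between $2m-3$ and $2m+1$.

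**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, multiple-choice questions, convex covers, curvature

## 1. INTRODUCTION

A principal wants an expert to tell her *"Is stock X more volatile than stock Y?"*, or *"Which two of these stocks are the most correlated?"*. She will see the prices once, and can pay him according to those prices and his response. Each question has only a few possible answers. How long must a truthful response be?

Lambert and Shoham [13] proved that a multiple-choice question admits a strictly proper payoff exactly when its answers divide the simplex of distributions into a power diagram. They also showed that any question with closed polyhedral cells is implied by a more detailed question of this kind. This method stops at curved boundaries, and their example of its failure is the comparison of two variances. The principal can still elicit the whole distribution, or all the relevant moments [18], but this may be far more than she needs.

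Some curved questions need very little. Take *"Is the variance of X at least c?"*, and list the rationals between the extreme values of $X$ as $r_1,r_2,\dots$. Pay nothing for *"yes"*, and pay $2^{-j}(c-(X-r_j)^2)$ for *"no, because X is concentrated near $r_j$"*. If the variance is below $c$, some of these payoffs have positive expectation, and one of them is best because they tend to zero. If the variance is above $c$, they all have negative expectation. If it equals $c$, *"yes"* is optimal and we accept either answer. So the expert always has a best response, that response is a finite sentence, and it is correct.

We determine which questions can be settled by a finite sentence, and study how many real numbers must be added when a sentence is not enough.

* A sentence suffices if and only if the simplex is a countable union of closed convex sets, each lying in the cell of one answer (Theorem 4.2). This follows from a general result that assembles countably many local payoffs into a global one without asking for any additional number (Theorem 4.1).
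* For a $C^2$ boundary between two answers, the principal curvatures bound the count of numbers from both sides. The bounds agree if the curvature is nondegenerate and the boundary is the closure of its part inside the domain (Theorem 5.1). An analytic boundary with no singular point or saddle point in a neighborhood of the domain needs no number (Theorem 5.2).
* The convexity criterion does not extend beyond sentences. A question may be covered by convex sets with one real parameter and still need arbitrarily many numbers (Theorem 6.1).

Counting real reports is the subject of elicitation complexity, introduced by Lambert, Pennock and Shoham [12] and developed by Frongillo and Kash [8]. Lower bounds in that literature typically assume an identifiable report, whose level sets are defined by linear equations, or a convex loss [16]. For finite targets, the theory deals mainly with polyhedral questions [6, 7, 16], all of which need no number in our sense. Our lower bounds make neither assumption, and they hold even though a sentence of any length comes for free. Jia [10] obtains an unbounded gap of a different kind, between identification and identifiable elicitation of central moments, also by examining the dimensions of level sets. Casalaina-Martin et al. [5] reach curved boundaries by observing several independent outcomes, whereas we observe only one.

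On the geometric side, Hoffman [9] showed that a finite closed convex cover of a polytope can be shrunk to a polyhedral cover. Together with [13], this gives the finite counterpart of Theorem 4.2. Countable unions of convex sets were studied, without incentives, by Kojman, Perles and Shelah [11]. Our construction uses the lifting of balls to affine functions that underlies power diagrams [1], and the familiar device of patching convex functions by maxima (see, e.g., [2]). Lemma 5.1 follows the injectivity arguments used for message spaces by Mount and Reiter [15].

Sections 2 and 3 set up the model. Section 4 gives the characterizations, Section 5 treats smooth boundaries, and Section 6 shows the limits of convexity. Section 7 works out examples, including the two questions above.

## 2. MODEL

Let $\Omega$ be a finite set of outcomes and $\Delta$ the simplex of distributions on it. A risk-neutral expert with belief $P\in\Delta$ values a payoff $v\in\mathbb R^\Omega$ at $\langle v,P\rangle=\sum_\omega v(\omega)P(\omega)$.

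*Definition 1.* A *question* $\Upsilon$ assigns to each answer $a$ in a finite set a *cell* $\Upsilon(a)\subseteq\Delta$, consisting of the distributions for which $a$ is correct. The cells cover $\Delta$.

The principal offers a list of options. The expert ticks one, which commits him to an answer, and fills in $k$ blanks.

*Definition 2.* A *$k$-option* consists of an answer $a$, a nonempty compact set $R\subseteq\mathbb R^k$, and a continuous map $v:R\to\mathbb R^\Omega$. Its *value* is
$$f(P)=\max_{r\in R}\langle v(r),P\rangle .$$
It is *sound at $P$* if $P\in\Upsilon(a)$ and the maximizing $r$ is unique.

Uniqueness is the usual requirement of strict properness for numerical reports. Without it one number could encode a whole distribution, since the Cantor set maps continuously onto $\Delta$. Ties between different options are allowed, as in [13].

*Definition 3.* A *$k$-form* is a nonempty, finite or countable family of $k$-options with uniformly bounded payoffs. Its *value* $h$ is the supremum of their values. An option is *optimal at $P$* if its value there is $h(P)$. The form is *truthful at $P$* if some option is optimal at $P$ and every optimal option is sound at $P$. It is *truthful* if it is truthful at every $P\in\Delta$.

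*Definition 4.* The *dimension* $\kappa(\Upsilon)$ is the least $k$ for which $\Upsilon$ has a truthful $k$-form, and is infinite if there is none.

Since $\mathbb R^0$ is a point, a $0$-option is an answer together with one payoff. In the language of [13], a truthful $0$-form is a directly implementable question that implies $\Upsilon$, except that its list of answers may be countable and may contain redundant entries. A $k$-option is also a $(k+1)$-option, with last coordinate zero.

## 3. NOTATION

We identify payoffs with affine functions on $\Delta$. Open sets and balls are taken relative to $\Delta$, with the Euclidean norm, but the *interior* of $\Delta$ means the distributions of full support. Values of options and forms are convex, and they are Lipschitz because payoffs are bounded. A *fiber* of a map is the preimage of a point.

For a form $F$, an affine function $\ell$ and $\varepsilon>0$, the form $\ell+\varepsilon F$ replaces every payoff $v$ by $\ell+\varepsilon v$. It is truthful at the same points as $F$. We may therefore *normalize* any form so that its payoffs lie in $[0,1]$.

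We use four classical facts.

* *Baire's theorem.* If countably many closed sets cover a nonempty locally compact metric space, one of them contains a nonempty open subset of it.
* *Invariance of domain.* There is no continuous injection from a nonempty open subset of $\mathbb R^q$ into $\mathbb R^k$ when $k<q$.
* *The Borsuk–Ulam theorem* [14]. A continuous map from the unit sphere of $\mathbb R^p$ to $\mathbb R^{p-1}$ takes the same value at some two antipodal points.
* A proper lower semicontinuous convex function is the supremum of its affine minorants [17, Theorem 12.1].

## 4. CHARACTERIZATION RESULTS

### 4.1 A necessary condition

PROPOSITION 4.1. *In a truthful $k$-form, let $D$ be the set of distributions at which a given option, with answer $a$, is optimal. Then $D$ is a compact subset of $\Upsilon(a)$, and the optimal report $\Gamma:D\to\mathbb R^k$ is continuous and has convex fibers.*

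PROOF. The set $D=\{f=h\}$ is closed, and soundness gives $D\subseteq\Upsilon(a)$. The graph of $\Gamma$ is
$$\{(P,r)\in\Delta\times R:\ \langle v(r),P\rangle\ge h(P)\}.$$
It is compact, so $\Gamma$ is continuous. For fixed $r$ the inequality defines a convex set, because $h$ is convex. □

It is useful to record a consequence that makes no reference to payments.

*Definition 5.* A *$k$-description* of $\Upsilon$ is a countable cover of $\Delta$ by compact sets $D_s$, with answers $a_s$ and continuous maps $\Gamma_s:D_s\to\mathbb R^k$, such that the convex hull of every fiber of $\Gamma_s$ lies in $\Upsilon(a_s)$. The *convex dimension* $\gamma(\Upsilon)$ is the least $k$ for which one exists.

Proposition 4.1 gives $\gamma(\Upsilon)\le\kappa(\Upsilon)$.

### 4.2 Assembling local payoffs

The next definition describes an option that behaves correctly on part of the simplex. One may think of $g$ as the value of an outside opportunity.

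*Definition 6.* A *$k$-certificate* consists of a $k$-option with value $f$, a nonempty compact convex set $K\subseteq\Delta$, and a continuous convex function $g:K\to\mathbb R$, such that the option is sound at every point of
$$D=\{P\in K:\ g(P)\le f(P)\}.$$
The compact set $D$ is its *domain*.

The usual way to combine payoffs is to ask all the questions and add the payments. That does not work here. The counts of numbers would add up, and infinitely many questions have uncountably many joint answers. We combine payoffs by maxima instead.

THEOREM 4.1. *We have $\kappa(\Upsilon)\le k$ if and only if the domains of countably many $k$-certificates cover $\Delta$.*

PROOF. ONLY IF PART. Each option of a truthful $k$-form is a certificate, with $K=\Delta$ and $g=h$. Its domain is the set where it is optimal.

IF PART. Call an open set *served* if some $k$-form is truthful at all its points. The empty set is served.

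STEP 1. *Any union $U$ of served open sets is served.*

Assume $U\neq\emptyset$, and write $U$ as a union of compact sets $C_1,C_2,\dots$. Cover $C_i$ by finitely many open balls $B(c,\rho)$ such that $\rho\le1/i$ and $B(c,2\rho)$ lies in a served set. List all these balls as $B(c_j,\rho_j)$. Only finitely many radii exceed any given positive number.

Let $F_j$ be a normalized form that is truthful on $B(c_j,2\rho_j)$. The function
$$\ell_j(P)=\|P\|^2-\|P-c_j\|^2+\rho_j^2$$
is affine. Let $F$ be the union of the forms $\ell_j+3\rho_j^2F_j$, and write $h_j$ for their values. The payoffs of $F$ are uniformly bounded, and
$$\rho_j^2-\|P-c_j\|^2\ \le\ h_j(P)-\|P\|^2\ \le\ 4\rho_j^2-\|P-c_j\|^2. \tag{1}$$

Fix $P\in U$. By the left inequality, $h_j(P)-\|P\|^2$ equals some $\delta>0$ for some $j$. By the right inequality, only finitely many indices reach $\delta$. So $\sup_jh_j(P)$ is attained. Every maximizing index satisfies $\|P-c_j\|<2\rho_j$, again by (1), and its form is therefore truthful at $P$. The optimal options of $F$ at $P$ are exactly the optimal options of these forms. Hence $F$ is truthful at $P$.

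STEP 2. *If $U$ is served and $D$ is the domain of a $k$-certificate, then some $k$-form is truthful on $U\cup D$.*

Let $f,g,K$ belong to the certificate. Fix $Q\notin D$ and an integer $i\ge1$. Extend $g$ by $+\infty$ outside $K$. Since $g(Q)>f(Q)$, there is an affine function $b$ with $b<g$ on $K$ and $b(Q)>f(Q)$. In particular $b<f$ on $D$.

Let $e$ be a payoff of the certificate's option that is best at $Q$, so that $e\le f$ and $e(Q)=f(Q)$. Put
$$\ell=(1-w)e+wb,$$
with $w\in(0,1]$ so small that $|\ell-e|\le1/i$ on $\Delta$. We have $\ell-f\le w(b-f)$, with equality at $Q$. Thus $\ell(Q)>f(Q)$, while $\ell<f$ on $D$. As $D$ is compact, we can choose $\varepsilon\in(0,1/i]$ such that
$$\ell+\varepsilon<f\ \text{ on }D,\qquad \ell+\varepsilon\le f+2/i\ \text{ on }\Delta. \tag{2}$$

Write the open set $\Delta\setminus D$ as a union of compact sets $C_i$. Cover each $C_i$ by finitely many open sets $\{\ell>f\}$, built as above with the parameter $i$. List the resulting pairs as $(\ell_j,\varepsilon_j)$. Let $F_0$ be a normalized form that is truthful on $U$. Let $F$ consist of the certificate's option and all the forms $\ell_j+\varepsilon_jF_0$. Its payoffs are uniformly bounded.

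If $P\in D$, the first part of (2) makes the certificate's option the only optimal one, and it is sound. If $P\in U\setminus D$, some $\ell_j+\varepsilon_jF_0$ has value greater than $f(P)$. By the second part of (2), only finitely many of these forms do as well. So the supremum is attained by some of them, and not by the certificate's option. Each of them is truthful at $P$, because $F_0$ is.

STEP 3. By Step 1 there is a largest served open set $U$. Suppose that the compact set $Z=\Delta\setminus U$ is nonempty. By Baire's theorem, there are a certificate domain $D$ and an open set $V$ with $\emptyset\ne V\cap Z\subseteq D$. Then $V\subseteq U\cup D$, so $V$ is served by Step 2. This gives $V\subseteq U$, although $V$ meets $Z$. Hence $U=\Delta$. □

### 4.3 Questions settled by a sentence

THEOREM 4.2. *A question has a truthful $0$-form if and only if $\Delta$ is a countable union of closed convex sets, each contained in a cell. Equivalently, $\kappa(\Upsilon)=0$ if and only if $\gamma(\Upsilon)=0$.*

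PROOF. Such a cover is a $0$-description, and the convex hulls of the sets in a $0$-description form such a cover. Necessity then follows from Proposition 4.1. For sufficiency, let $K\subseteq\Upsilon(a)$ be nonempty, closed and convex. The option that answers $a$ and pays zero, together with $g=0$ on $K$, is a $0$-certificate with domain $K$. Apply Theorem 4.1. □

The convex sets may overlap, accumulate, and have any shape or dimension. The cells need not even be closed. For instance, it is shown in [13] that no strictly proper payoff elicits the list of *all* correct answers. A countable list of options removes this obstacle for polyhedral questions.

COROLLARY 4.1. *If the cells of $\Upsilon$ are finite unions of polytopes, then the question "What is the set of all correct answers to $\Upsilon$?" has dimension zero.*

PROOF. The set of correct answers is constant on each relatively open face of a suitable finite hyperplane arrangement in $\Delta$. Each such face is a countable union of compact convex sets. □

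## 5. SMOOTH BOUNDARIES

We first give one tool for lower bounds and one for upper bounds. Both apply to any number of answers.

LEMMA 5.1. *Let $\Sigma$ be a nonempty $C^1$ submanifold of the interior of $\Delta$. Suppose that for each answer $a$ there is a $C^2$ function $\psi_a$ on a neighborhood of $\Sigma$ such that*

* *$\psi_a=0$ on $\Sigma$, and $\psi_a\ge0$ on the part of $\Upsilon(a)$ in that neighborhood;*
* *at each point of $\Sigma$, the Hessian of $\psi_a$ is positive definite on some $q$-dimensional subspace tangent to $\Sigma$.*

*Then $\gamma(\Upsilon)\ge q$.*

PROOF. Take a $k$-description. By Baire's theorem, some $D_s$ contains a nonempty open part of $\Sigma$. Put $a=a_s$ and choose a point in that part. Let $N\subseteq\Sigma\cap D_s$ be a $q$-dimensional $C^1$ patch through the point, tangent to the subspace given by the hypothesis.

If $N$ is small enough, all its chords have directions close to that subspace, so $\psi_a$ is strictly convex on each of them. It vanishes at both ends of a chord and is therefore negative at the midpoint, which lies outside $\Upsilon(a)$. So no two points of $N$ share a fiber of $\Gamma_s$. Invariance of domain gives $k\ge q$. □

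LEMMA 5.2. *Let $z:\Delta\to\mathbb R^k$ be affine, $K\subseteq\Delta$ nonempty, compact and convex, and $\lambda>0$. Let $\psi_1,\dots,\psi_t$ be continuous on $K$, with every $\psi_i+\lambda\|z\|^2$ convex. If the set $\{P\in K:\psi_i(P)\le0\text{ for all }i\}$ lies in one cell, then it is the domain of a $k$-certificate.*

PROOF. Take $R=z(\Delta)$ and the quadratic score $v(r)=\lambda(2r\cdot z-\|r\|^2)$. The unique best report is $z(P)$, and the value is $\lambda\|z(P)\|^2$. Put $g=\lambda\|z\|^2+\max_i\psi_i$. □

Now let $y:\Delta\to\mathbb R^d$ be a vector of expectations, that is, an affine map, whose image $\mathcal Y$ has nonempty interior. Let $\varphi$ be a $C^2$ function on an open neighborhood of $\mathcal Y$, with nonzero gradient at each of its zeros. Consider the question *"What is the sign of $\varphi(y(P))$?"*, with cells
$$\Upsilon(+)=\{\varphi\circ y\ge0\},\qquad\Upsilon(-)=\{\varphi\circ y\le0\}.$$
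Let $W$ be the set of zeros of $\varphi$ in $\mathcal Y$, and $W^\circ$ the set of those in the interior of $\mathcal Y$.

At a zero $x$, restrict the Hessian of $\varphi$ to the tangent space $\nabla\varphi(x)^\perp$. Let $p(x)$, $q(x)$ and $\nu(x)$ count its positive, negative and zero eigenvalues. Up to orientation, these count the principal curvatures of each sign. Define the *saddle index*
$$\iota(x)=\min\{p(x),q(x)\},$$
and call $x$ a *saddle point* if $\iota(x)>0$. A maximum over the empty set is taken to be zero.

THEOREM 5.1. *For this question,*
$$\max_{x\in W^\circ}\iota(x)\ \le\ \gamma(\Upsilon)\ \le\ \kappa(\Upsilon)\ \le\ \max_{x\in W}\big(\iota(x)+\nu(x)\big).$$
*If $\nu=0$ on $W$ and $W^\circ$ is dense in $W$, then $\gamma(\Upsilon)=\kappa(\Upsilon)=\max_W\iota$.*

PROOF. LOWER BOUND. A point $x\in W^\circ$ is the image of an interior point $P$ of $\Delta$. The linear part of $y$ is onto. So the zeros of $\varphi\circ y$ near $P$ form a hypersurface $\Sigma$, and on its tangent spaces the Hessian of $\varphi\circ y$ has at least $p(x)$ positive and $q(x)$ negative eigenvalues. Apply Lemma 5.1 with $\psi_\pm=\pm\varphi\circ y$.

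UPPER BOUND. The open set $\{\varphi\circ y\ne0\}$ is a countable union of closed balls, each inside a cell. These are domains of $0$-certificates.

Let $x\in W$. Replacing $\varphi$ by $-\varphi$ if necessary, assume $p(x)\ge q(x)$, and put $k=\iota(x)+\nu(x)=d-1-p(x)$. Let $T_+$ be a $p(x)$-dimensional tangent subspace on which the Hessian $H$ of $\varphi$ at $x$ is positive definite. Choose a linear map $z:\mathbb R^d\to\mathbb R^k$ whose kernel meets the tangent space exactly in $T_+$. The Hessian of $\varphi+\lambda\varphi^2+\lambda\|z\|^2$ at $x$ is the quadratic form
$$\xi\ \mapsto\ H(\xi,\xi)+2\lambda\big[(\nabla\varphi(x)\cdot\xi)^2+\|z(\xi)\|^2\big].$$
The bracket is nonnegative and vanishes only on $T_+$, where $H$ is positive definite. By compactness of the unit sphere, the whole form is positive definite for large $\lambda$.

Fix such a $\lambda$. On a small closed ball $B$ around $x$, the function $\varphi+\lambda\varphi^2+\lambda\|z\|^2$ is convex, and $\varphi+\lambda\varphi^2$ has the sign of $\varphi$. By Lemma 5.2, $y^{-1}(B)\cap\Upsilon(-)$ is the domain of a $k$-certificate. Finitely many such domains cover $y^{-1}(W)$, and Theorem 4.1 applies.

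Finally, if $\nu=0$ on $W$, then $\iota$ is locally constant on $W$. Its maxima over $W$ and over a dense subset then agree. □

A single saddle point in $W^\circ$ thus rules out every countable list of answers. For analytic boundaries there is a partial converse that allows the curvature to vanish.

THEOREM 5.2. *If $\varphi$ is real analytic on an open neighborhood of $\mathcal Y$, and none of its zeros there is a critical point or a saddle point, then $\kappa(\Upsilon)=0$.*

PROOF. Near a point of $W$, write the zero set as the graph of an analytic function $\theta$ on a ball of $\mathbb R^{d-1}$. The Hessian of $\theta$ is semidefinite at each point. We show that finitely many hyperplanes cut a smaller closed ball into convex pieces, on each of which $\theta$ is convex or concave. The convex hull of the graph over a closed piece then lies on one side of the zero set, and Theorem 4.2 applies after pulling back by $y$.

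We may assume that $\theta$ is not affine. Its Hessian vanishes exactly where its Laplacian does, on a proper analytic subset $Z$. Such a set has a locally finite partition into connected analytic submanifolds of positive codimension, in which those of codimension one are open in $Z$ (see [3, Section 2]). Let $S$ be one of codimension one. After subtracting an affine function, $\theta$ and its gradient vanish on $S$.

Suppose that $S$ has nonzero normal curvature at some point, in some direction. Nearby chords of $S$ in that direction sweep out a set with nonempty interior, and they meet $Z$ only at their ends. On each such chord $\theta$ is convex or concave, with zero value and zero derivative at both ends, so it vanishes. By analyticity $\theta\equiv0$, a contradiction. Hence $S$ lies in a hyperplane.

Finitely many of these hyperplanes suffice for the smaller ball. Inside each open piece that they cut out, $Z$ has codimension at least two, so its complement is connected. The Laplacian therefore keeps one sign there, and $\theta$ is convex or concave on the piece. □

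The dimension $\kappa$ is sensitive to beliefs lying exactly on the boundary, but curvature also matters when a tolerance is allowed. Suppose that both answers are accepted whenever $|\varphi|<\delta$, and let $x\in W^\circ$. For small $\delta$, the level set $\{\varphi=\delta\}$ contains a $p(x)$-dimensional patch of fixed size on whose chords $\varphi$ is uniformly convex. The patch holds on the order of $\delta^{-p(x)/2}$ points whose pairwise midpoints satisfy $\varphi\le-\delta$. In a truthful $0$-form, no option is optimal above two of these points. So at least that many options carry the answer $+$, and likewise on the order of $\delta^{-q(x)/2}$ carry the answer $-$. At a saddle, both lists must grow as $\delta\to0$.

## 6. THE LIMITS OF CONVEXITY

We have found $\kappa=\gamma$ when $\gamma=0$, and for the nondegenerate boundaries of Theorem 5.1. The equality fails badly in general. The convex hulls in a description may overlap freely, whereas different reports within one option are optimal on disjoint sets.

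THEOREM 6.1. *For every $p\ge2$ there is a two-answer question, with a nonsingular algebraic boundary, such that $\gamma(\Upsilon)=1$ and $\kappa(\Upsilon)\ge p$.*

The question is *"Which player has the advantage in this zero-sum game?"*. Let $n=p+2$. A symmetric $n\times n$ matrix $M$ defines the game
$$Q_M(u,w)=(1,u,w)^{\mathsf T}M\,(1,u,w),$$
in which the minimizer picks $u\in\mathbb R$ and the maximizer picks $w\in\mathbb R^p$. Let the outcomes be the vertices of a small full-dimensional simplex of symmetric matrices, with $\mathrm{diag}(0,1,-1,\dots,-1)$ in its interior. We identify a belief with its expected matrix.

If the simplex is small enough, every $Q_M$ is strictly convex in $u$ and strictly concave in $w$. Write $M=\begin{pmatrix}c&b^{\mathsf T}\\ b&B\end{pmatrix}$ with $c$ a scalar. The block $B$ has one positive and $p$ negative eigenvalues. The equilibrium and the value of the game are
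$$s(M)=(1,u(M),w(M))=(1,-B^{-1}b),\qquad\varphi(M)=c-b^{\mathsf T}B^{-1}b .$$
The question asks for the sign of $\varphi$. We call its zero set the *wall*.

PROOF. Write $s=s(M)$, and let a prime delete the first coordinate of a vector. Differentiating in a symmetric direction $E$ gives
$$d\varphi(E)=s^{\mathsf T}Es,\qquad ds(E)=(0,-B^{-1}(Es)'),$$
$$d^2\varphi(E,E)=-2\,(Es)'^{\,\mathsf T}B^{-1}(Es)'. \tag{3}$$
The map $E\mapsto Es$ is onto $\mathbb R^n$, and the prime maps $s^\perp$ bijectively onto $\mathbb R^{n-1}$. So the wall is nonsingular, and on its tangent spaces the Hessian has $p$ positive eigenvalues and one negative eigenvalue. By Theorem 5.1, $\gamma\ge1$.

For the reverse inequality, use the map $M\mapsto u(M)$ on $\Upsilon(-)$. Its fiber over $u$ lies in the convex set $\{M\in\Delta:Q_M(u,w)\le0\text{ for all }w\}$, which is contained in $\Upsilon(-)$. The open set $\{\varphi>0\}$ is a countable union of closed balls. Hence $\gamma=1$.

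Now suppose that a truthful $(p-1)$-form exists.

STEP 1. *Localization.* By Proposition 4.1 and Baire's theorem, we obtain the following: a compact set $D$ inside one cell; a continuous map $\Gamma:D\to\mathbb R^{p-1}$ with convex fibers; and an open ball $\mathcal N$ in the interior of $\Delta$, centered at a wall point $M_1$, all of whose wall points belong to $D$.

Let $T_+$ be a $p$-dimensional subspace, tangent to the wall at $M_1$, on which the Hessian is positive definite. Shrink $\mathcal N$ so that the Hessian is positive definite on $T_+$ throughout $\mathcal N$. Let $K$ be a small closed ball of $T_+$ centered at zero, with $M_1+K\subseteq\mathcal N$. Then $\varphi>0$ on $M_1+\partial K$. Choose an open ball $\mathcal B$ around $M_1$ such that $\mathcal B+K\subseteq\mathcal N$ and $\varphi>0$ on $\mathcal B+\partial K$. The set
$$G=\{A\in\mathcal B+K:\ \varphi(A)<0\}$$
is open and nonempty.

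STEP 2. *Fibers through $G$ are large.* Each $A\in G$ lies on a disc $M+K\subseteq\mathcal N$, along which the Hessian is positive definite and on whose rim $\varphi>0$. These properties persist when the disc is tilted slightly about $A$, so that its direction becomes any $p$-dimensional subspace $T$ near $T_+$.

For a unit vector $e\in T$, the ray from $A$ in direction $e$ crosses the wall exactly once within the tilted disc, and it does so transversally. The crossing point $x(e)$ belongs to $D$ and depends continuously on $e$. By the Borsuk–Ulam theorem, $\Gamma(x(e))=\Gamma(x(-e))$ for some $e$. The segment between these two points lies in one fiber and passes through $A$. In particular $A\in D$, which forces $D\subseteq\Upsilon(-)$.

Let $F(A)$ be the smallest face containing $A$ of the fiber through $A$, and let $L(A)$ be its direction space. This space consists of the $E$ for which $A\pm\varepsilon E$ stays in the fiber for small $\varepsilon$. We have shown that $L(A)$ meets nontrivially every $p$-dimensional subspace near $T_+$. Therefore
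$$\operatorname{codim}L(A)\le p-1. \tag{4}$$

STEP 3. *Some face follows the wall.* Choose $A\in G$ with $\dim L(A)$ minimal, and write $F=F(A)$ and $L=L(A)$. Points on the relative boundary of $F$ have smaller faces, so they are not in $G$. Consequently, a connected subset of $G\cap(A+L)$ that meets $F$ is contained in $F$.

Take a unit vector $e\in L\cap T_+$, and let $M_2=x(e)$ be the crossing point in the untilted disc. The segment $[A,M_2)$ lies in $G$, hence in $F$. Near $M_2$ the set $G$ coincides with $\{\varphi<0\}$, and $A+L$ is transversal to the wall. So $M_2$ has a neighborhood $V$ in $A+L$ on which transversality holds and for which $V\cap\{\varphi<0\}$ is a connected subset of $G$. This subset meets $F$, so it lies in $F$. Since $F$ is closed and contained in $\Upsilon(-)$,
$$F\cap V=\{\varphi\le0\}\cap V.$$

Let $\Sigma=\{\varphi=0\}\cap V$. Because $F$ is convex, the Hessian of $\varphi$ is positive semidefinite on each tangent space $T_M\Sigma=\{E\in L:s^{\mathsf T}Es=0\}$. It follows that, for every $M\in\Sigma$, the map
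$$\Lambda_M:L\to\mathbb R^n,\qquad E\mapsto E\,s(M)$$
is not onto. Otherwise we could choose $Es\in s^\perp$ so as to make (3) negative.

STEP 4. *Counting dimensions.* Restrict $\Sigma$ to an open part on which $\Lambda_M$ has its maximal rank, say $j+1\le n-1$. By transversality, the image of $\Lambda_M$ is not contained in $s^\perp$. So $\Lambda_M$ has rank $j$ on $T_M\Sigma$, and the same holds for $ds$. There is therefore a $j$-dimensional patch $\Sigma'\subseteq\Sigma$ on which $s$ is injective.

The pairs $(M,\eta)$ with $M\in\Sigma'$ and $\eta\perp\operatorname{im}\Lambda_M$ form a manifold of dimension $j+(n-1-j)=n-1$. Consider on it the continuous map
$$(M,\eta)\ \mapsto\ \eta\,s(M)^{\mathsf T}+s(M)\,\eta^{\mathsf T}.$$
Its values lie in $L^\perp$, for the trace inner product.

Fix a pair with $\eta\ne0$. By transversality, $\eta$ is not parallel to $s$. A nonzero product of two linear forms determines its factors up to order and scale. Near our pair the two factors cannot be interchanged, and the scale is fixed because $s$ has first coordinate $1$. So the map is injective near that pair. Invariance of domain gives $\operatorname{codim}L\ge n-1=p+1$, contradicting (4). □

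## 7. EXAMPLES

Throughout, $\mathcal X$ is a finite set of reals. For questions on $m$ variables we take $\Omega=\mathcal X^m$ with $|\mathcal X|\ge3$, and we let $X_1,\dots,X_m$ be the coordinates, with means $\mu_i$ and standard deviations $\sigma_i$. The functions $1$, $X_i$ and $X_iX_j$ ($i\le j$) are then linearly independent. So first and second moments can be varied freely near any interior distribution.

### 7.1 Ranges of variance or entropy

PROPOSITION 7.1. *Let $H$ be continuous and concave on $\Delta$, and let $-\infty=\alpha_0<\alpha_1<\dots<\alpha_t=+\infty$. The question "Which interval $[\alpha_i,\alpha_{i+1})$ contains $H(P)$?" has dimension zero. So does any finite questionnaire of such questions.*

PROOF. Each cell is the intersection of a closed convex set with an open set, and an open set is a countable union of closed balls. Apply Theorem 4.2. □

### 7.2 The sign of the skewness

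PROPOSITION 7.2. *Let $\Omega=\mathcal X$ with $|\mathcal X|\ge4$. The question "Is the third central moment nonnegative or nonpositive?" has dimension one.*

PROOF. In terms of the raw moments $x_1,x_2,x_3$, we have $\varphi=x_3-3x_1x_2+2x_1^3$. The zero set is a graph over $(x_1,x_2)$, and the Hessian in these two variables has determinant $-9$. So $\iota=1$ and $\nu=0$ at every zero. Both signs of $\varphi$ occur at interior distributions, so $W^\circ\ne\emptyset$. Apply Theorem 5.1. □

### 7.3 The least and the most volatile variable

PROPOSITION 7.3. *Let $m\ge2$. The question "Which variable has the smallest variance?" has dimension $1$. The question "Which variable has the largest variance?" has dimension $m-1$.*

PROOF. Use one option for each $i$, with reports in the convex hull of $\mathcal X$. For the first question, pay $-(X_i-r)^2$, which has value $-\sigma_i^2$. For the second, pay $-\sum_{j\ne i}(X_j-r_j)^2$, which has value $\sigma_i^2-\sum_j\sigma_j^2$. Both forms are truthful.

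For the lower bounds, let $\Sigma$ consist of the interior distributions whose variances all equal those of the uniform distribution. Along $\Sigma$ the means move freely. If they move at rates $\dot\mu_j$ along a line in $\Delta$, the second derivative of $\sigma_j^2$ is $-2\dot\mu_j^2$.

For the first question, take $\psi_i=\sigma_j^2-\sigma_i^2$ with any $j\ne i$. Its Hessian is positive in a tangent direction that moves only the mean $\mu_i$. For the second, take $\psi_i=\sum_{j\ne i}(\sigma_i^2-\sigma_j^2)$. Its Hessian is $2\sum_{j\ne i}\dot\mu_j^2$ when $\dot\mu_i=0$. Lemma 5.1 gives the bounds $1$ and $m-1$. □

The case $m=2$ is the example of [13]. No countable list of answers compares two variances, and one real number does.

### 7.4 The most correlated pair

Write $\rho_{ij}$ for the correlation of $X_i$ and $X_j$. When some variance is zero, we accept every answer.

PROPOSITION 7.4. *For $m\ge3$, the question "Which pair has the largest correlation?" satisfies $2m-3\le\kappa\le2m+1$.*

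By comparison, there are $m(m+3)/2$ first and second moments.

PROOF. UPPER BOUND. The distributions with a zero variance form finitely many faces of $\Delta$, which are domains of $0$-certificates. Cover the rest by countably many closed balls $K$ on which all variances are positive. By symmetry, consider the answer $\{1,2\}$. Let $z$ list the $2m+1$ expectations of $X_i$, $X_i^2$ and $X_1X_2$. On $K$, the cell is defined by the inequalities
$$\psi_{ij}=\mathbb E[X_iX_j]-\mu_i\mu_j-\rho_{12}\sigma_i\sigma_j\le0\qquad(i<j).$$
Each $\psi_{ij}$ is an affine function plus a smooth function of $z$. So $\psi_{ij}+\lambda\|z\|^2$ is convex on $K$ for large $\lambda$. Apply Lemma 5.2 and Theorem 4.1.

LOWER BOUND. Fix $\rho<0$ close to zero, and let $\Sigma$ consist of the interior distributions with all correlations equal to $\rho$. Perturbing the uniform distribution shows that $\Sigma$ is nonempty. It is a manifold along which the means and standard deviations move freely.

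Consider a line tangent to $\Sigma$, with $\dot\mu_i=a_i\sigma_i$ and $\dot\sigma_i=b_i\sigma_i$. Along it,
$$\rho_{ij}(t)=\frac{\rho\,(1+t(b_i+b_j))-t^2a_ia_j}{\sqrt{(1+2tb_i-t^2a_i^2)(1+2tb_j-t^2a_j^2)}},$$
so that
$$\rho_{ij}''(0)=\rho\,\big(a_i^2+a_j^2+(b_i-b_j)^2\big)-2a_ia_j .$$
For the answer $\{1,2\}$, take $\psi=\sum_{j\ge3}(2\rho_{12}-\rho_{1j}-\rho_{2j})$. It vanishes on $\Sigma$ and is nonnegative on the cell. Impose $a_2=-a_1$ and $b_1=b_2=0$, which leaves $2m-3$ free parameters. Then
$$\psi''(0)=\sum_{j\ge3}\big[(4+2\rho)a_1^2-2\rho\,(a_j^2+b_j^2)\big],$$
which is positive definite in those parameters. The other answers are symmetric, and Lemma 5.1 applies. □

## 8. CONCLUSION AND FUTURE WORK

Once the list of options may be countable, a curved boundary is no longer an obstacle in itself. A countable closed convex cover is necessary and sufficient for a truthful payoff. When no such cover exists, real numbers are needed, and for nondegenerate smooth boundaries Theorem 5.1 counts them by the saddle index.

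Three problems remain open. We have no exact formula for boundaries with degenerate curvature, and Theorem 6.1 shows that the saddle index alone cannot provide one. We do not know where between $2m-3$ and $2m+1$ the dimension of the most correlated pair lies. Finally, Theorem 4.1 gives no control on how far down the list an expert must read, and it would be useful to find the forms with the shortest sentences under a given prior on beliefs, in the spirit of polytope approximation [4].
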